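# Generalized Likelihood Ratio Density Estimation Without Smoothing: A Proof by One-Dimensional Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Peng, Fu, Heidergott, and Lam (2020) that the generalized likelihood ratio estimator of a simulation output density is unbiased. We keep their differentiability, tail, and integrability conditions and drop their uniform convergence condition. When the bounding functions in these conditions are finite, the output is monotone in one input, and the theorem reduces to the fundamental theorem of calculus and a substitution in that variable. When they may be infinite, the theorem remains true for positive input densities but can fail otherwise. For sufficiently smooth models with finite bounding functions, the same method and a boundary lemma give the higher-order formulas, once a misprint in their recursion is corrected.

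## 1. Introduction

Likelihood-based calibration of a simulation model requires the density of the model's output, which is seldom known in closed form. Peng et al. (2020) estimate this density and its parameter derivatives by the generalized likelihood ratio (GLR) method of Peng et al. (2018). Their main theorem expresses the density at $z$ as the expectation of an explicit weight times the indicator that the output is at most $z$.

Their proof replaces the indicator by a continuous ramp, differentiates under the expectation, and integrates by parts. It then removes the ramp through uniform convergence of derivatives, using a condition on the Lebesgue measure of thin level bands. L'Ecuyer and Puchhammer (2022, proposition 4) retain a version of that condition, and Peng et al. (2022) relax several of the GLR conditions. Puchhammer and L'Ecuyer (2022) obtain related estimators by differentiating under an integral after a change of variables that depends on $z$. Ren and Fu (2025) combine a change of variables with smooth approximation, the Leibniz rule, and the divergence theorem.

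The shortest earlier argument we know for a formula of this type comes from Malliavin calculus (Nualart 2006, proposition 2.1.1; Tubaro and Zanella 2025, proposition 6.17). It integrates by parts against smooth test functions, passes from these to indicators of intervals, and concludes by Fubini's theorem. We keep that concluding step and replace the others by evaluating a one-dimensional integral.

The value of that integral is the textbook formula for the density of a monotone function of one random variable. This formula also underlies conditional density estimation (L'Ecuyer et al. 2022) and preintegration (Griewank et al. 2018, Gilbert et al. 2023), and a change-of-variables interpretation of GLR goes back to Peng et al. (2018). Peng et al. (2020, section 2) recall the formula but set it aside because it requires invertibility. Our observation is that their own conditions supply the invertibility, along with the boundary values needed to recognize their estimator.

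The paper makes three contributions:

- We prove their Theorem 1 under their Conditions A.1 and A.3 alone, with no test functions, smoothing, integration by parts, or differentiation under an integral.
- We treat infinite bounding functions in A.3, which allow critical points. The formula survives for positive densities, and more generally under an absolute continuity assumption. A counterexample shows that some such assumption is needed.
- We derive their Theorem 2, with the recursion corrected, for sufficiently smooth models satisfying A.1, A.3 (with finite bounding functions), and A.5.

Our claim of simplicity concerns Theorem 1. We have not seen the proof of Theorem 2 in their online appendix and make no comparison with it.

Section 2 fixes the notation, and Section 3 contains the theorems. Section 4 gives two applications, and Section 5 concludes. The appendix proves a lemma needed only for Theorem 2.

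## 2. Problem Formulation

Let $X=(X_1,\dots,X_n)$ have density $f(x;\theta)$, where $\theta$ lies in an interval $\Theta$, and let $Z=g(X;\theta)$ be the real-valued output. We seek the density $\partial\,\mathbb P(Z\le z)/\partial z$ and its derivatives in $\theta$.

Fix a coordinate $i$ and write $\partial_i=\partial/\partial x_i$. A *line* is obtained by fixing the other coordinates $x_{-i}$, and "almost every line" refers to Lebesgue measure in $x_{-i}$. On a line, we regard functions of $x$ as functions of $x_i$ and use a prime for $\partial_i$.

The GLR weight, denoted by $\Psi_{1,i}$ in Peng et al. (2020), is

$$
\Psi_1\doteq\frac{1}{\partial_i g}\left(\partial_i\log f-\frac{\partial_i^2 g}{\partial_i g}\right).
$$

By the quotient rule, wherever $\partial_i g\neq0$,

$$
\Psi_1 f=\partial_i h,\qquad\text{where } h\doteq f/\partial_i g. \tag{1}
$$

At a zero of $f$ we have $\partial_i f=0$, so (1) holds whatever finite value is assigned to $\Psi_1$ there.

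We use the fundamental theorem of calculus in the following form: a function that is differentiable at every point of a compact interval, with an integrable derivative, is an indefinite integral of that derivative (Rudin 1987, theorem 7.21).

## 3. Theoretical Development

### 3.1. The Density

The conditions and theorems are numbered as in Peng et al. (2020).

**Condition A.1.** *The density factors as $f(x;\theta)=\prod_{l=1}^n f_l(x_l;\theta)$. On $\mathbb R^n\times\Theta$, $f$ is differentiable and $g$ is twice differentiable.*

**Condition A.3.** *For each $\theta$, $\mathrm E|\Psi_1(X;\theta)|<\infty$, and there are real-valued functions $v_l$ such that $|\partial_i g(x;\theta)|^{-1}\le\prod_{l=1}^n v_l(x_l;\theta)$ for all $x$, with*

$$
\lim_{x_i\to\pm\infty}v_if_i=0,\qquad \int_{\mathbb R}v_lf_l\,dx_l<\infty\quad(l\ne i).
$$

**Remark 1.** The bound in A.3 implies that $\partial_i g$ never vanishes. Taking the $v_l$ to be real valued agrees with L'Ecuyer and Puchhammer (2022). Remark 1 of Peng et al. (2020) suggests allowing the value $+\infty$, which we do in Proposition 1. Their Condition A.2 requires the Lebesgue measure of $\{x:|g(x;\theta)-z|\le\epsilon\}$ to tend to zero with $\epsilon$, uniformly in $z$. Their Condition A.4 requires the same uniformly in $\theta$. We use neither.

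**Theorem 1.** *Under Conditions A.1 and A.3, for every $z\in\mathbb R$ and $\theta\in\Theta$,*

$$
\frac{\partial\,\mathbb P(Z\le z)}{\partial z}=\mathrm E\big[\mathbf 1\{Z\le z\}\,\Psi_1(X;\theta)\big]. \tag{2}
$$

**Proof.** Fix $\theta$. By (1) and Fubini's theorem, $h'$ is integrable on almost every line. Fix such a line. On it, $h$ tends to zero at both ends, because $|h|\le\prod_l v_lf_l$, and $g$ is strictly monotone, because $g'$ has no zero.

The set $\{g\le z\}$ is therefore empty, the whole line, or a half-line with endpoint $\xi=g^{-1}(z)$. The fundamental theorem of calculus gives

$$
q(z)\doteq\int_{\{g\le z\}}h'\,dx_i=
\begin{cases}
|h(\xi)|=f(\xi)/|g'(\xi)|, & z\in g(\mathbb R),\\
0, & \text{otherwise.}
\end{cases} \tag{3}
$$

(The half-line contributes $h(\xi)$ if $g$ increases and $-h(\xi)$ if $g$ decreases.) Substituting $z=g(x_i)$ yields, for every $t$,

$$
\int_{\{g\le t\}}f\,dx_i=\int_{-\infty}^t q(z)\,dz. \tag{4}
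$$

Now integrate over $x_{-i}$. Since $q\ge0$, Tonelli's theorem and (1) give

$$
\mathbb P(Z\le t)=\int_{-\infty}^t\mathrm E\big[\mathbf 1\{Z\le z\}\,\Psi_1(X;\theta)\big]\,dz .
$$

In particular, $Z$ has no atoms, so the integrand is continuous in $z$ by dominated convergence. Differentiating in $t$ gives (2). $\square$

**Remark 2.** Independence and the functions $v_l$ served only to make $\partial_i g$ nonzero and to make $h$ vanish at the ends of each line. No derivative in another coordinate or in $\theta$ was used.

We next allow $g$ to have critical points.

**Proposition 1.** *Assume A.1 and A.3, except that the $v_l$ may take the value $+\infty$ and $\partial_i g$ may vanish on a null set. Then (2) holds for all $z$ at any $\theta$ for which either*

*(a) $f>0$ everywhere, or*

*(b) on almost every line, $h$ agrees almost everywhere (a.e.) with a locally absolutely continuous function.*

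**Proof.** On almost every line, $g'\ne0$ a.e., $h'$ is integrable, and $v_lf_l$ is finite for $l\ne i$. Fix such a line.

In case (a), suppose that $g'$ has a zero. Then some component of $\{g'\ne0\}$ has a finite endpoint. On that component $h$ is bounded, since $h'$ is integrable. Hence $f=hg'$ vanishes at the endpoint, a contradiction. So $g'$ has no zero, and (b) holds.

In case (b), replace $h$ by its continuous version. Then $f=hg'$ everywhere, and $h$ still tends to zero at both ends. Let $J$ be a component of the open set $\{h\ne0\}$. On $J$, the derivative $g'=f/h$ does not change sign, so $g$ is strictly monotone. Moreover, $h$ tends to zero at both ends of $J$. Thus (3) and (4) hold with $J$ in place of the line, with $q$ given by $|h(\xi)|$ on $g(J)$ and by zero elsewhere.

On $\{h=0\}$ we have $f=0$ and $h'=0$ a.e. Summing over $J$ therefore gives (4) on the whole line, with $q(z)=\int_{\{g\le z\}}h'\,dx_i\ge0$. The proof ends as for Theorem 1. $\square$

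Case (a) is the setting in which $\log f$ is defined everywhere. Case (b) covers nonmonotone models, such as $g(x)=x^2$ with $f(x)\propto x^2e^{-x^2}$. With neither assumption, the formula can be false.

**Example 1.** Let $n=1$, $g(x)=x^4$, and $f(x)=2|x|^3e^{-x^4}$. Then $Z$ is standard exponential, $h(x)=\tfrac12\operatorname{sign}(x)e^{-x^4}$, and $\Psi_1=-1$ for $x\neq0$. Condition A.1 holds, and so does A.2, since each band has measure at most $2(2\epsilon)^{1/4}$. Condition A.3 holds with $v_1(x)=1/(4|x|^3)$ if $v_1(0)=\infty$ is permitted. Yet for $z>0$, the left side of (2) is $e^{-z}$ and the right side is $e^{-z}-1$. The difference is the jump of $h$ at the origin.

### 3.2. Higher-Order Sensitivities

Write $w_j=\Psi_jf$. The higher-order weights are defined by

$$
w_1=\partial_ih,\qquad u_j\doteq w_j\,\frac{\partial_\theta g}{\partial_i g},\qquad w_{j+1}\doteq\partial_\theta w_j-\partial_iu_j. \tag{5}
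$$

If $f$ has zeros, where $\log f$ is undefined, we read $\mathrm E[\mathbf 1\{Z\le z\}\Psi_j]$ as $\int_{\{g\le z\}}w_j\,dx$.

**Remark 3.** Expanding (5) gives the recursion printed in Peng et al. (2020), except that its first term $\partial_\theta\log f$ becomes $\Psi_j\,\partial_\theta\log f$. The missing factor is a misprint. For $Z=X\sim N(\theta,1)$, the printed recursion gives $\Psi_2=1+x-\theta$. This has mean one, whereas the $\theta$-derivative of the density tends to zero as $z\to\infty$.

**Condition A.5.** *For each $\theta$, $\lim_{x_i\to\pm\infty}\int_{\mathbb R^{n-1}}|u_j|\,dx_{-i}=0$. In addition, $\int_{\mathbb R^n}\sup_{\theta\in\Theta}|w_{j+1}|\,dx<\infty$.*

Peng et al. (2020) start their induction from the first-order formula, so we list A.3 explicitly. We also require the derivatives that enter the weights to be continuous. Derivatives at endpoints of $\Theta$ are one-sided.

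**Theorem 2.** *Let $m\ge1$, $f\in C^{m+1}$, and $g\in C^{m+2}$ on $\mathbb R^n\times\Theta$. Assume A.1, A.3 with real-valued $v_l$, and A.5 for $j=1,\dots,m$. With the weights (5), for all $z$ and $\theta$,*

$$
\frac{\partial^{m+1}\,\mathbb P(Z\le z)}{\partial\theta^m\,\partial z}=\mathrm E\big[\mathbf 1\{Z\le z\}\,\Psi_{m+1}(X;\theta)\big].
$$

The idea is to differentiate (3) by the chain rule. Since $\partial_i g$ is continuous and never zero, we may reflect $x_i$ if necessary and assume $\partial_i g>0$. Define

$$
k_1\doteq h,\qquad k_{j+1}\doteq\partial_\theta k_j-u_j .
$$

By (5) and induction, $\partial_ik_j=w_j$.

On a given line, let $\Omega$ be the set of pairs $(z,\theta)$ for which $g(\xi;\theta)=z$ has a root. By the implicit function theorem, $\Omega$ is open in $\mathbb R\times\Theta$, and the unique root $\xi(z,\theta)$ satisfies $\partial_\theta\xi=-\partial_\theta g/\partial_i g$. Set $q_j(z,\theta)\doteq k_j(\xi(z,\theta);\theta)$ on $\Omega$ and $q_j\doteq0$ elsewhere. The chain rule gives

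$$
\partial_\theta q_j=q_{j+1}\quad\text{on }\Omega. \tag{6}
$$

The following lemma, proved in the appendix, controls the boundary.

**Lemma 1.** *Under the assumptions of Theorem 2, the following hold on almost every line.*

*(i) For $j\le m+1$ and every $\theta$, $k_j\to0$ as $x_i\to\pm\infty$.*

*(ii) Suppose that $(z,\theta)\in\Omega$ for all $\theta$ in an open interval, and that $s\in\Theta$ is an endpoint of this interval with $(z,s)\notin\Omega$. Then, for $j\le m$, $q_j(z,\theta)\to0$ as $\theta\to s$ within the interval.*

**Proof of Theorem 2.** Fix $z$ and $j\le m$. By Lemma 1(i), just as in (3),

$$
q_r(z,\theta)=\int_{\{g\le z\}}w_r\,dx_i,\qquad r=j,\ j+1,
$$

whenever $w_r(\cdot\,;\theta)$ is integrable on the line. In particular, A.5 shows that $q_{j+1}$ is bounded on almost every line.

For $s<t$ in $\Theta$, integrate (6) over each component of $\{\theta\in(s,t):(z,\theta)\in\Omega\}$ and add. By Lemma 1(ii), endpoints outside $\Omega$ contribute zero, so

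$$
q_j(z,t)-q_j(z,s)=\int_s^tq_{j+1}(z,\theta)\,d\theta .
$$

Put $p_r(\theta)\doteq\int_{\{g\le z\}}w_r\,dx$. Integrating over $x_{-i}$, as A.3 and A.5 allow, gives $p_j(t)-p_j(s)=\int_s^tp_{j+1}\,d\theta$.

The set $\{g=z\}$ is null, since it meets each line at most once. Hence $p_{j+1}$ is continuous by A.5 and dominated convergence, and $dp_j/d\theta=p_{j+1}$. By Theorem 1, $p_1$ is the density of $Z$ at $z$, which proves the result. $\square$

## 4. Applications

### 4.1. A Linear Gaussian Model

Peng et al. (2020, section 4.1) consider $Z=X_1+\theta X_2$ with independent standard normal inputs. Every band $\{|g-z|\le\epsilon\}$ is a strip of infinite area, so A.2 and A.4 fail.

The theorems above nevertheless apply with $i=1$ and $v_1=v_2=1$. Here $w_1=-x_1f$, $u_1=-x_1x_2f$, and $w_2=x_2(1-x_1^2)f$, which satisfy A.3 and A.5 with $j=1$. This justifies the two estimators used there,

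$$
-\mathbf 1\{Z\le z\}X_1\qquad\text{and}\qquad\mathbf 1\{Z\le z\}X_2(1-X_1^2).
$$

### 4.2. Conditional Monte Carlo

Assume A.1 and A.3, and divide (3) by $\prod_{l\ne i}f_l(x_l;\theta)$. This shows that $\mathrm E[\mathbf 1\{Z\le z\}\Psi_1\mid X_{-i}]$ is the conditional density of $Z$ at $z$ given $X_{-i}$. That is the estimator of L'Ecuyer et al. (2022) obtained by hiding $X_i$. Its variance is therefore at most that of the GLR estimator for the same coordinate, although computing it requires the root $\xi$.

## 5. Conclusions

Under Conditions A.1 and A.3, the GLR density formula is the one-variable transformation formula, written as the integral of a derivative and averaged over the remaining inputs. This gives a proof without approximation or uniform convergence assumptions. For smooth models that also satisfy A.5, the higher-order weights arise from differentiating the same formula in the parameter. We have treated critical points of the output map only for the density itself, and not for its parameter derivatives.

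## Appendix. Proof of Lemma 1

By A.5, we may restrict attention to lines on which

$$
b_j\doteq\int_{\mathbb R}\sup_\theta|w_j|\,dx_i<\infty,\qquad 2\le j\le m+1.
$$

On these lines, for $j\ge2$, the identity $\partial_ik_j=w_j$ shows that $k_j$ converges uniformly in $\theta$ as $x_i\to\pm\infty$.

**Part (i).** For $j=1$, the claim follows from A.3 on every line. Assume it for some $j\le m$. Let $c(\theta)$ be the limit of $k_{j+1}$ as $x_i\to+\infty$, which is continuous in $\theta$. The other end is treated identically.

For integers $N$, put $U_N(\theta)\doteq\int|u_j(N,x_{-i};\theta)|\,dx_{-i}$. These functions are lower semicontinuous by Fatou's lemma and tend to zero pointwise by A.5. The closed sets

$$
C_M\doteq\{\theta:U_N(\theta)\le1\text{ for all }N\ge M\},\qquad M=1,2,\dots,
$$

therefore cover $\Theta$. Consider the nondegenerate compact intervals with rational endpoints that lie in some $C_M$. By Baire's category theorem, their union is dense in $\Theta$.

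For such an interval $I$, bounded convergence gives $\int_IU_N\,d\theta\to0$. Hence, along a subsequence, $\int_I|u_j(N;\theta)|\,d\theta\to0$ on almost every line. For $s,t\in I$, pass to the limit along this subsequence in

$$
\int_s^tk_{j+1}(N;\theta)\,d\theta=k_j(N;t)-k_j(N;s)-\int_s^tu_j(N;\theta)\,d\theta .
$$

We obtain $\int_s^tc\,d\theta=0$, so $c=0$ on $I$. There are only countably many intervals $I$, and $c$ is continuous. Thus $c\equiv0$ on almost every line.

**Part (ii).** As $\theta\to s$, we have $|\xi(z,\theta)|\to\infty$, because a finite cluster point would be a root at $s$. For $j\ge2$, the claim follows from (i) and the uniform convergence noted above.

Let $j=1$. By (i), $q_1(\cdot,\theta)$ is continuous on $\mathbb R$ for every $\theta$. For bounded continuous $\varphi$, substitution gives

$$
\int\varphi(y)\,q_1(y,\theta)\,dy=\int\varphi(g)\,f\,dx_i. \tag{7}
$$

We first check that (7) is continuous in $\theta$. Scheffé's lemma states that pointwise convergence of probability densities to a probability density implies convergence in $L^1$. So $f(\cdot\,;\theta)$, and hence its marginal $f_i(\cdot\,;\theta)$, is $L^1$-continuous in $\theta$. On the line, $f=\gamma(\theta)f_i$. The factor $\gamma$ is continuous, since locally it equals $\int_{-R}^Rf\,dx_i\big/\int_{-R}^Rf_i\,dx_i$ for large $R$. Thus $f$ is $L^1$-continuous in $\theta$ on the line, and continuity of (7) follows by dominated convergence.

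Choose $y_0$ in the range of $g(\cdot\,;s)$ on the line, so that $y_0\neq z$. Let $Y$ be the closed segment joining $z$ and $y_0$. For $\theta$ near $s$ in the given interval, the range of $g(\cdot\,;\theta)$ contains both points and therefore contains $Y$. There, (6) and (i) give $|\partial_\theta q_1|=|q_2|\le b_2$. Consequently, $q_1(\cdot,\theta)$ converges uniformly on $Y$ to a continuous function as $\theta\to s$.

Taking $\varphi$ supported in $Y$ in (7) identifies this limit with $q_1(\cdot,s)$ on the interior of $Y$, and hence on all of $Y$. In particular, $q_1(z,\theta)\to q_1(z,s)=0$. $\square$

The Baire and Scheffé arguments are needed only because the tail limits in A.3 and A.5 are pointwise in $\theta$. Both can be omitted when $h$ and $\int|u_j|\,dx_{-i}$ tend to zero uniformly in $\theta$.
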